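# Limits of Adaptive Refinement in Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete verifiers for neural networks refine a linear relaxation by splitting heuristically chosen nodes. We ask whether an efficient verifier can compete with the best choice of splits. Our main result concerns refinement in which a linear bound proved in all branches is kept for later use. Unless the closest lattice vector problem can be approximated within $4\sqrt n$ in polynomial time, no sound verifier of any kind runs in time polynomial in the size of the network and its shortest proof of this form. This holds with one hidden layer of ReLU, Sigmoid or Tanh nodes. We also treat plain splitting trees. With error-based symbolic interval propagation on ReLU networks with $N$ unstable nodes, every polynomial-time splitting rule sometimes fails or needs $2^{N-N^\epsilon}$ branches where $N^\epsilon$ suffice, unless NP = RP. With a monotone bounding method and finitely many split values, a number of bounding calls quasi-polynomial in the network and optimal tree sizes always suffices.

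## 1 INTRODUCTION

Neural networks in safety-critical systems need proofs of correctness. Since verifying a ReLU network is coNP-hard [17], we cannot expect every safe network to have a short proof. A more modest hope lies behind much of the work on verification tools: when a short proof exists, a good search strategy should find it.

Most complete tools build their proofs by relaxing the activation functions and splitting the input range of selected nodes. Henriksen and Lomuscio [16] showed how much this selection matters. Their tool VeriNet combines error-based symbolic interval propagation (ESIP) with an adaptive rule that splits the node of greatest estimated impact, and it extends splitting to Sigmoid and Tanh nodes. Many further rules have followed [10, 11, 19]. However, the guarantee in [16] is only that of exhaustive search, namely $2^N$ branches for $N$ ReLU nodes.

This paper studies how close an efficient method can come to the best refinement. The answer depends on how the bounds are handled.

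Firstly, with ESIP essentially nothing better than exhaustive search can be guaranteed. For safe ReLU networks with two hidden layers and $N$ unstable nodes, it is NP-hard to tell whether $N^\epsilon$ branches suffice or $2^{N-N^\epsilon}$ are needed (Theorem 1).

Secondly, this obstacle disappears if bounds never become worse on smaller branches. Suppose that each of the $N$ nodes has at most $K$ possible split values and that a tree with $S$ leaves exists. We give an algorithm that finds a tree with $(N\log(K+2))^{O(\log S)}$ bounding calls (Theorem 2).

Thirdly, and most importantly, no comparable guarantee is possible once linear bounds may be merged across branches and reused, unless a standard lattice problem is comparably easy. We reduce the $4\sqrt n$-approximate closest vector problem to distinguishing unsafe networks from networks with short proofs of this kind (Theorem 3). The reduction is deterministic and takes polynomial time. The resulting lower bound applies to every sound verifier, whatever relaxations, cuts or adversarial search it uses. For ReLU networks, each step of the short proof splits at most one node.

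Section 2 fixes the notation. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their scope.

**Related work.** Splitting rules based on dual estimates [10], learning [19] and lookahead [11] have been evaluated experimentally. Recent tools also retain information: they merge interval bounds after a trial split [11], turn closed branches into cuts [27], or import general cutting planes [26]. Merging arbitrary linear bounds is the network analogue of the lift-and-project method [5, 18].

For binary programs, Gläser and Pfetsch [14] show that the smallest branch and bound tree is hard to approximate within exponential factors. Theorem 1 differs in that the good tree has sublinear size. Such trees can be found in quasi-polynomial time in tree-like resolution, by the algorithm of Beame and Pitassi [7] (see also [13]), and this is essentially optimal under the exponential time hypothesis [12]. Theorem 2 adapts that algorithm, using a recursion pattern from parity games [21] to obtain the logarithmic dependence on $K$.

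Theorem 3 is a statement about *weak automatability* [3], the task of separating false statements from those with short proofs. Hardness of this task is a stronger conclusion than hardness of finding proofs in a fixed format, as in [4]. To our knowledge, published results that derive it from polynomial hardness of standard cryptographic problems concern $\mathrm{TC}^0$-Frege and stronger systems [2, 9]; bounded-depth Frege is treated under a subexponential assumption [8]. These results work by ruling out feasible interpolation. Ours also applies to the Lovász–Schrijver system, which has feasible interpolation [22].

Two ingredients of Theorem 3 build on earlier work. Grigoriev, Hirsch and Pasechnik [15] derive the inequality $L(L-1)\ge0$ for an integer form $L$ by induction on its variables, at a cost polynomial in the magnitude of the coefficients. We add a doubling step that makes the cost polynomial in their bit length. These inequalities have been used as cuts for integer quadratic problems [20]. We measure their strength by the Gaussian method of Banaszczyk [6] and of Aharonov and Regev [1].

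## 2 PRELIMINARIES

We consider feed-forward networks whose input $x$ ranges over a box. A hidden node $h$ has an input $z_h$, which is affine in the previous layer, and an output $y_h=\sigma(z_h)$. Here $\sigma$ is ReLU, Sigmoid or Tanh, and all weights are rational. Local robustness compares the correct class with each other class. We treat one such comparison and write $g$ for the difference of the two scores, an affine function of the last hidden layer.

**Definition 1** (Safety)**.** *A network is safe if $g(x)>0$ for every $x$ in the box. A verifier is sound if it never reports an unsafe network as safe.*

Given an interval $[l,u]$ for the input of a node, a *relaxation* is a pair of affine functions with $r_l\le\sigma\le r_u$ on $[l,u]$. We use the relaxations and split values of [16].

- A ReLU node is *unstable* if $l<0<u$. It is then relaxed by $r_l(z)=\lambda z$ and $r_u(z)=\lambda(z-l)$ with $\lambda=u/(u-l)$, as in [25], and may be split at $0$. Otherwise it is represented exactly.
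- For Sigmoid and Tanh we need the explicit form only when $u\le0$. There $\sigma$ is convex, $r_u$ is the chord and $r_l$ is the tangent at the midpoint. The node is split at the value $p$ with $\sigma(p)=(\sigma(l)+\sigma(u))/2$.

**Definition 2** (Splitting tree)**.** *A cell assigns an interval to each hidden node. Splitting node $h$ at $p$ divides a cell into its parts with $z_h\le p$ and $z_h\ge p$. A splitting tree is obtained by repeated splits, starting from the cell without restrictions. Given a test that declares some branches closed, a tree is closed if all its leaves are.*

It is convenient to describe the **ESIP test** through *relaxed runs*. A relaxed run chooses $x$ in the box and sets $y_h=r_l(z_h)+e_h$ at each node. The error $e_h$ may be any number between $0$ and the maximum of $r_u-r_l$ on the node's interval. That interval is the range of $z_h$ over relaxed runs of the earlier layers, intersected with the interval of the cell.

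Minimising and maximising over the errors gives the symbolic bounds $\underline z_h(x)$, $\overline z_h(x)$ and $\underline g(x)$. A split adds the constraint $\underline z_h(x)\le p$ to the lower branch and $\overline z_h(x)\ge p$ to the upper branch. A branch is closed if some interval is empty, or if no $x$ in the box satisfies the accumulated constraints and $\underline g(x)\le0$.

If the true node inputs at $x$ lie in the cell of a branch, then the true run is a relaxed run of that branch and of its ancestors. So, such an $x$ satisfies the accumulated constraints.

We conclude with the lattice problem used in Section 5.

**Definition 3** ($\mathrm{GapCVP}_\gamma$)**.** *The input is a non-singular $B\in\mathbb Z^{n\times n}$, a target $t\in\mathbb Z^n$ and an integer $d\ge1$. Let $\Lambda=B\mathbb Z^n$. The task is to distinguish $\mathrm{dist}(t,\Lambda)\le d$ from $\mathrm{dist}(t,\Lambda)>\gamma d$, in the Euclidean norm.*

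No polynomial-time algorithm is known for any polynomial $\gamma$. One for $\gamma=4\sqrt n$ would refute the Learning with Errors assumption [23] at all sufficiently small inverse-polynomial noise rates.

## 3 SPLITTING WITH SYMBOLIC INTERVAL PROPAGATION

A split changes the intervals of later nodes, and with them the slopes $\lambda$. A tighter interval may give a less useful slope. In this section we use this effect to encode the NP-complete problem Exact Cover: given $E\in\{0,1\}^{d\times n}$, is there a set $U$ of columns with $E\mathbf 1_U=\mathbf 1$?

**The network.** Let $m\ge d$ and let $p$ be a prime with $m<p\le2m$. Let $V$ be the $m\times d$ integer matrix with entries $V_{jk}=j^{k-1}\bmod p$. Any $d$ of its rows are independent modulo $p$, and hence over the reals. Put $a=VE$, $b=V\mathbf 1$ and $a_j(U)=\sum_{i\in U}a_{ji}$. If $U$ is an exact cover, then $a_j(U)=b_j$ for all $j$. Otherwise, this holds for at most $d-1$ indices $j$.

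Let $R=6\max_j(b_j+\sum_i a_{ji})$. The inputs are $x\in[-1,1]^n$ and $s\in[-1,1]^m$, and

$$y_i=\mathrm{ReLU}(x_i),\qquad z_j=Rs_j+4\sum_i a_{ji}y_i-b_j,$$

$$g=\frac14+\sum_{j=1}^m\Big(\mathrm{ReLU}(z_j)-\frac{z_j}2\Big)+mR\sum_{i=1}^n(1+x_i).$$

We call the nodes $y_i$ *selectors* and the nodes $\mathrm{ReLU}(z_j)$ *checkers*. Every relaxed run of every branch has $|y_i|\le1$ and $|z_j|\le2R$. So, the linear terms can be carried through the two hidden layers by $m+2$ further nodes whose biases keep them active in every branch. There are $N=n+m$ unstable nodes, and the network is safe since $g\ge1/4$.

Consider a branch in which $U$ is the set of unsplit selectors and every other selector is fixed to be inactive. A selector in $U$ has relaxed range $[-1/2,1]$. An unsplit checker therefore has

$$l_j=-R-2a_j(U)-b_j,\qquad u_j=R+4a_j(U)-b_j,\qquad \lambda_j-\frac12=\frac{a_j(U)-b_j}{2R+6a_j(U)}. \tag{1}$$

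**Lemma 1.** *If an exact cover exists, there is an ESIP-closed tree with at most $n+1$ leaves.*

*Proof.* Let $U$ be an exact cover. Split the selectors outside $U$ one after another, always continuing in the inactive branch. In the last inactive branch every $\lambda_j$ equals $1/2$ by (1). Each checker term is then non-negative in every relaxed run, so $\underline g\ge1/4$.

Every other leaf has a constraint $x_i\ge0$. Each checker term is at least $-|z_j|/2\ge-R$ in any relaxed run, while the last term of $g$ is at least $mR$. Again $\underline g\ge1/4$. □

We call the $2^m$ inputs with $x=-\mathbf 1$ and $s\in\{\pm1\}^m$ *corners*. At a corner, $z_j$ has the sign of $s_j$ and $|z_j|\ge5R/6$. So, each corner follows a unique path in any tree.

**Lemma 2.** *Suppose that a corner reaches an ESIP-closed leaf with at least $d$ unsplit checkers. Then the unsplit selectors of this leaf form an exact cover.*

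*Proof.* All split selectors are inactive in this leaf. Suppose that the set $U$ of unsplit selectors is not an exact cover. Then some unsplit checker $j$ has $a_j(U)\ne b_j$, and (1) gives $|\lambda_j-1/2|\ge1/(3R)$.

Take $x=-\mathbf 1$ and $s_k=b_k/R$ for $k\neq j$, so that $z_k=0$. Take $s_j=\pm1$ with sign opposite to that of $\lambda_j-1/2$. The true node inputs lie in the cell, so this input satisfies the split constraints. The relaxed run with all $y_i=0$ and with zero error at the checkers has output

$$\frac14+\Big(\lambda_j-\frac12\Big)z_j\le\frac14-\frac5{18}<0.$$

Hence the leaf is not closed. □

A *splitting rule* selects the next node from the network and the splits made on the current branch. The impact score of [16] is an example.

**Theorem 1.** *Fix $0<\epsilon<1$. Consider safe ReLU networks with two hidden layers, $N$ unstable nodes, $O(N)$ nodes in total and weights polynomial in $N$.*

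1. *It is NP-hard to distinguish those that have an ESIP-closed tree with at most $N^\epsilon$ leaves from those in which every such tree has at least $2^{N-N^\epsilon}$ leaves.*
2. *Unless NP = RP, for every polynomial-time splitting rule there are infinitely many networks of the first kind on which the rule does not produce a closed tree with fewer than $2^{N-N^\epsilon}$ leaves.*

*Proof.* Take $m=(n+d)^{\lceil1/\epsilon\rceil}$. Then $n+1\le N^\epsilon$ and $m-d\ge N-N^\epsilon$. If an exact cover exists, apply Lemma 1. Otherwise, Lemma 2 shows that each closed leaf is reached by at most $2^{d-1}$ corners, so a closed tree has more than $2^{m-d}$ leaves. This proves the first claim.

Now suppose that a rule produces a closed tree with fewer than $2^{m-d}$ leaves on all but finitely many solvable instances. The leaves with fewer than $d$ unsplit checkers are reached by fewer than half of the corners. We can follow the path of a random corner in polynomial time. By Lemma 2 it reveals an exact cover with probability above $1/2$. So, Exact Cover is in RP. □

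## 4 SPLITTING ALGORITHM FOR MONOTONE BOUNDS

The networks above exploit the fact that ESIP can lose precision on a smaller cell. We now show that, without this effect, the best tree can be matched up to a quasi-polynomial.

In this section the network has $N$ hidden nodes and any depth. Each node has an ordered set of at most $K$ admissible split values. We have $K=1$ for ReLU, and for Sigmoid and Tanh we may admit all numbers of a given bit length. We identify an interval with the set of pieces into which the admissible values cut it, so the two sides of a split are disjoint.

**Definition 4** (Monotone test)**.** *A test is monotone if its answer depends only on the cell, and every subcell of a closed cell is closed.*

The main example is the **hull test**, the layer-wise convex relaxation studied in [24]. It builds a convex set of values $(x,y)$, starting from the box. At each layer it imposes the intervals of the cell and computes the range of each $z_h$ over the resulting set. It then requires $(z_h,y_h)$ to lie in the convex hull of the graph of $\sigma$ over this range. The cell is closed if the final set has no point with $g\le0$. For ReLU networks this takes $O(N)$ linear programs, and polynomial time at fixed depth.

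**Lemma 3.** *The hull test is monotone, and it closes every branch that ESIP closes.*

*Proof.* By induction on the layers, a smaller cell gives a smaller set, smaller ranges and smaller hulls. This proves monotonicity.

Next, every point of the set is a relaxed run of the branch and of its ancestors. Indeed, if this holds for the earlier layers, the range of $z_h$ lies within the ESIP interval, and so the hull lies between $r_l$ and $r_u$. Such a point also respects the cell, so its input satisfies the split constraints. If it has $g\le0$, then $\underline g(x)\le0$ and ESIP leaves the branch open. □

A *slab* of a cell is the part obtained by restricting one node to an initial or final segment of its interval. A cell has $2N$ ends, and the slabs at each end form a chain of at most $K+2$ sets. Algorithm 1 repeatedly removes slabs that it can verify. Calls on the empty cell return at once, and count as successful for SOLVE.

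**Algorithm 1** Splitting with a monotone test

```
SOLVE(C, r):
    repeat three times: C ← PEEL(C, r−1)
    succeed iff C is empty or the test closes C

PEEL(C, r):
    if r < 0: return C
    C ← PEEL(C, r−1)
    for each of the 2N ends of C:
        by binary search, find a slab A at this end such that
            SOLVE(A, r) succeeds, and either A = C or
            SOLVE(·, r) fails on the next larger slab
        C ← C \ A
    return PEEL(C, r−1)
```

The binary search keeps a successful slab, initially empty, and a larger failed slab, initially a sentinel beyond $C$. It stops when they are adjacent. A successful call of SOLVE describes a closed tree, formed from the removed slabs and their trees.

**Theorem 2.** *Suppose that a monotone test has a closed tree with $S$ leaves and admissible split values. Running SOLVE on the unrestricted cell for $r=0,1,\dots$ finds a closed tree using at most*

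$$2\big(7N\lceil\log_2(K+2)\rceil\big)^{\log_2S}$$

*tests. For the hull test, $S$ may also be the size of any ESIP-closed tree with admissible split values.*

*Proof.* Let $\tau(C)$ be the least number of leaves of a closed tree for $C$. Restricting a tree to a subcell keeps its leaves closed, so $C'\subseteq C$ implies $\tau(C')\le\tau(C)$. A *chain* is a sequence $D_0\supset\dots\supset D_k$ in which each $D_i$ is one side of a split of $D_{i-1}$. Its *weight* is $\sum_i\tau(D_{i-1}\setminus D_i)$. We prove two claims.

- $(A_r)$ If $\tau(C)<2^{r+1}$, then SOLVE$(C,r)$ succeeds.
- $(B_r)$ If a chain has weight below $2^{r+1}$ and $C\subseteq D_0$, then PEEL$(C,r)\subseteq D_k$.

Claim $(B_{-1})$ holds since the chain has no steps. Let $r\ge0$ and assume $(B_{r-1})$. A chain of weight below $2^{r+1}$ consists of its longest prefix of weight below $2^r$, at most one middle step, and a suffix of weight below $2^r$.

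For $(A_r)$, descend an optimal tree, always choosing a child with at least as many leaves as its sibling. This gives a chain that ends in a closed cell. Its weight is below $2^{r+1}$ and each step has weight below $2^r$. So, $(B_{r-1})$ applies to each of its three parts, and the cell that remains is empty or closed.

For $(B_r)$, the two recursive calls handle the prefix and the suffix. Let step $i$ be the middle step. When the loop reaches the corresponding end, the current cell $C$ lies in $D_{i-1}$. By $(A_r)$, SOLVE succeeds on the slab $C\setminus D_i$ and on all smaller slabs at that end. The binary search therefore removes at least $C\setminus D_i$, as required.

It remains to count the tests. Let $c=2N\lceil\log_2(K+2)\rceil$. The costs of SOLVE and PEEL are bounded by $s_r$ and $p_r$, where

$$p_{-1}=0,\qquad s_r=3p_{r-1}+1,\qquad p_r=2p_{r-1}+cs_r.$$

Hence $s_0=1$ and $s_{r+1}\le(3c+2)s_r$. Summing over $r\le\log_2S$ gives the bound. The last statement follows from Lemma 3. □

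## 5 SPLITTING WITH MERGED BOUNDS

A tree discards the bounds computed in a branch when it leaves that branch. However, a linear bound that holds on both sides of a split can be kept without keeping the split. In this section we show that proofs using this operation can be short and yet, under the lattice assumption, beyond the reach of every efficient verifier.

We only need networks with one hidden layer. The *LP of a branch* has the variables $(x,y)$ and the following constraints: $x$ lies in the box, each $z_h$ lies in its interval, $r_l(z_h)\le y_h\le r_u(z_h)$, and $g\le0$.

**Definition 5** (Merging certificate)**.** *A merging certificate is a sequence of rational affine bounds $\phi_1(x,y)\ge0,\dots,\phi_k(x,y)\ge0$, with $\phi_k=-1$, together with splitting trees $T_1,\dots,T_k$. At every leaf of $T_i$, the LP and the bounds $\phi_1\geq 0,\dots,\phi_{i-1}\geq 0$ must imply $\phi_i\ge0$. The size of the certificate is its bit length.*

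A counter-example would satisfy each bound in turn, so a certificate proves safety. For ReLU networks, the case $k=1$ is exactly an ESIP-closed tree.

We proceed in three steps.

1. We encode a quadratic polynomial over Boolean variables as a network (Lemma 4).
2. We show that merging derives $L(L-1)\ge0$, up to a small error, even when the integer form $L$ has exponentially large coefficients (Lemma 5).
3. We show that these inequalities determine the distance to a lattice within a factor $O(\sqrt n)$ (Lemma 6).

**The network.** Let $P$ be a non-zero integer polynomial of degree at most two in $x_1,\dots,x_m$. We write $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$. Fix a rational precision $0<\eta\le1/\|P\|_1$. Constants hidden in $O(\cdot)$ depend only on $\sigma$.

On $[0,2]$, let $\psi(s)=\mathrm{ReLU}(s-1)$ in the ReLU case and $\psi(s)=\sigma(s-2)$ otherwise. Write $\psi_k=\psi(k)$. The function $\psi$ is convex and 1-Lipschitz, with $\psi_2>\psi_0$ and $\kappa=\psi_2-2\psi_1+\psi_0>0$. The input box is $[0,1]^m$ and the hidden nodes are

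$$y_i=\psi(2x_i),\qquad y_i'=\psi(2-2x_i),\qquad y_{ij}=\psi(x_i+x_j)\quad(i<j).$$

In the LP of any branch, all hidden outputs lie in $[-2,2]$. Define the following affine functions of these outputs:

$$\xi_i^*=\frac{y_i-\psi_0}{\psi_2-\psi_0},\qquad \xi_{ij}^*=\frac{y_{ij}-\psi_0-(\psi_1-\psi_0)(\xi_i^*+\xi_j^*)}{\kappa},\qquad D=\sum_i(\psi_0+\psi_2-y_i-y_i').$$

At a Boolean input we have $\xi_i^*=x_i$, $\xi^*_{ij}=x_ix_j$ and $D=0$. Round the coefficients to dyadic rationals, obtaining $\xi_i$ and $\xi_{ij}$ within $\eta/10$ of $\xi_i^*$ and $\xi_{ij}^*$ whenever the outputs lie in $[-2,2]$.

For a polynomial $F$ of degree at most two, let $[F]$ be the result of replacing $x_i$ and $x_i^2$ by $\xi_i$, and $x_ix_j$ by $\xi_{ij}$. The map $F\mapsto[F]$ is linear. Let $M=c\|P\|_1/\eta$ for a sufficiently large constant $c$. The output $g$ is a rational affine function of the hidden layer such that, on the same range,

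$$\Big|\,g-\Big([P]-\frac12+MD\Big)\Big|\le\frac14. \tag{2}$$

No rounding is needed for ReLU. In all cases the network can be computed in time polynomial in $m$ and the bit lengths of $P$ and $\eta$. We call $x_i$ and $1-x_i$ the *literals* of $x_i$.

**Lemma 4.** *The network has the following properties.*

1. *If $P(x)\le0$ for some Boolean $x$, it is unsafe.*
2. *The LP of every branch implies $[P]\le1$.*
3. *After one split of the node $y_i$, the LP implies $|[x_i]|\le\eta$ in the lower branch and $|[1-x_i]|\le\eta$ in the upper branch.*
4. *For literals $\alpha,\beta$ of distinct variables, the bound $[\alpha\beta]\ge-\eta$ holds at all leaves of a tree with $O(\log(2/\eta))$ leaves. For ReLU, one split suffices.*

*Proof.* At a Boolean $x$ with $P(x)\le0$ we have $D=0$ and $[P]\le1/10$. So, (2) gives $g<0$, which proves the first claim.

Let $\chi$ be the chord of $\psi$ on $[0,2]$. Put $\Delta_i=\chi(2x_i)-y_i$ and $\Delta_i'=\chi(2-2x_i)-y_i'$, so that $D=\sum_i(\Delta_i+\Delta_i')$. Each upper relaxation is a chord over a subinterval, where it lies below $\chi$. Hence every LP implies $\Delta_i,\Delta_i'\ge0$. By (2), the constraint $g\le0$ gives $[P]+MD\le3/4$, which proves the second claim.

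Since $|[P]|=O(\|P\|_1)$, we also obtain $0\le\Delta_i\le\delta$, where $\delta=c_0\eta/c$ and $c_0$ depends only on $\sigma$. Note that

$$\xi_i^*=x_i-\frac{\Delta_i}{\psi_2-\psi_0}=x_i+O(\delta).$$

The first split of $y_i$ is at a fixed argument $p\in(0,2)$ of $\psi$, and $\omega=\chi(p)-\psi(p)$ is a positive constant. In the lower branch the new chord gives $\Delta_i\ge2\omega x_i/p$, so $x_i=O(\delta)$. In the upper branch it gives $\Delta_i\ge2\omega(1-x_i)/(2-p)$, so $1-x_i=O(\delta)$. The third claim follows for large $c$.

For the last claim, let the variables be $x_i$ and $x_j$. In the ReLU case, splitting $y_{ij}$ gives $\xi_{ij}=\max(0,x_i+x_j-1)$ in both branches. This number lies between $\max(0,x_i+x_j-1)$ and $\min(x_i,x_j)$. Together with $\xi_i=x_i-\Delta_i$ and $\xi_j=x_j-\Delta_j$, this gives all four bounds.

For Sigmoid and Tanh, first split $y_i$ and $y_j$. In each of the four branches, $x_i$ and $x_j$ are within $O(\delta)$ of bits $b_i$ and $b_j$. So, $x_i+x_j$ lies in an interval $J$ of length $O(\delta)$ around $b_i+b_j$. Split $y_{ij}$ for as long as its interval of arguments meets $J$ and is longer than $\delta$.

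The derivative $\psi'$ lies between two positive constants on $[0,2]$, so each split shortens the interval by a constant factor. At each depth only $O(1)$ intervals longer than $\delta$ meet $J$. Hence there are $O(\log(1/\delta))$ leaves.

A leaf whose interval misses $J$ is infeasible. At any other leaf both relaxations are within $2\delta$ of $\psi$, so $y_{ij}=\psi(b_i+b_j)+O(\delta)$. For large $c$, the values $\xi_i,\xi_j,\xi_{ij}$ are then within $\eta/3$ of $b_i,b_j,b_ib_j$. This gives $[\alpha\beta]\ge-\eta$. □

**Deriving integrality.** For an affine form $L$ in $x$ with integer coefficients, put $Q(L)=[L(L-1)]$. The product of two consecutive integers is non-negative, so we expect $Q(L)$ to be almost non-negative. The next lemma derives this without enumerating the values of $L$.

**Lemma 5.** *Let all coefficients of $L$, including the constant term, have absolute value below $2^b$. From the bounds in Lemma 4(4), one can derive*

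$$Q(L)\ge-16m^28^b\eta$$

*through $O(m^2b)$ bounds of polynomial bit length, each using at most one split.*

*Proof.* Put $W=4(m+1)2^b$. Every form below has $\|\cdot\|_1\le W$. We use two operations.

*Doubling.* Expanding both sides shows that

$$Q(2F)=3Q(F)+Q(F+1),\qquad Q(2F+1)=Q(F)+3Q(F+1). \tag{3}$$

So, from $Q(F),Q(F+1)\ge-e$ we obtain $Q(2F),Q(2F+1)\ge-4e$ without a split.

*Adding a variable.* Let $G=F+sx_i$ with $s=\pm1$, and suppose that we have $Q(F),Q(F+s)\ge-e$. Split $y_i$. Put $(\alpha,F')=(x_i,F)$ in the lower branch and $(\alpha,F')=(1-x_i,F+s)$ in the upper branch. In both cases $G-F'=\pm\alpha$, so

$$Q(G)-Q(F')=\pm[\alpha(G+F'-1)].$$

By Lemma 4(3), $|[\alpha]|\le\eta$. For $j\ne i$, the terms $[\alpha x_j]$ and $[\alpha(1-x_j)]$ are at least $-\eta$ and sum to $[\alpha]$, so $|[\alpha x_j]|\le2\eta$. The term $[\alpha x_i]$ equals $[\alpha]$ or $0$. Since $\|G+F'-1\|_1\le3W$, both branches imply $Q(G)\ge-e-6W\eta$.

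We now follow the binary digits of $L$. Let $L_k$ be obtained by dividing every coefficient of $L$ by $2^k$ and rounding towards zero. Then $L_b=0$, $L_0=L$ and

$$L_k=2L_{k+1}+s_0+\sum_{i=1}^ms_ix_i\qquad\text{for some }s_0,\dots,s_m\in\{0,\pm1\}.$$

For $k=b,\dots,0$ we derive $Q(L_k+r)\ge-e_k$ for all integers $|r|\le m+2$. For $k=b$ this holds with $e_b=0$, since $r(r-1)\ge0$.

Given the bounds for $k+1$, doubling gives bounds for $2L_{k+1}+r$ for all $|r|\le2m+3$. Add the terms $s_ix_i$ one at a time. Each reduces the available range of $|r|$ by at most one, and so does the shift by $s_0$. The range $|r|\le m+2$ remains.

This stage uses $O(m^2)$ bounds and allows $e_k=4e_{k+1}+6mW\eta$. Hence $e_0\le2mW4^b\eta\le16m^28^b\eta$. □

**Distance to a lattice.** The bounds $Q(L)\ge0$ say that an integer-valued form with a fractional mean must have some variance. We now turn this into a bound on distance. We write $\{s\}$ for the fractional part of $s$, and $\Lambda^*=\{w: w\cdot v\in\mathbb Z\text{ for all }v\in\Lambda\}$ for the dual lattice.

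**Lemma 6.** *Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice, let $\mu\in\mathbb R^n$, and let $\Sigma$ be positive semidefinite. Suppose that $w^\top\Sigma w\ge\{w\cdot\mu\}(1-\{w\cdot\mu\})$ for all $w\in\Lambda^*$. Then $\mathrm{dist}(\mu,\Lambda)^2\le3n\,\mathrm{tr}\,\Sigma$.*

*Proof.* We may assume $\mu\notin\Lambda$. After scaling $\Lambda$ and $\mu$ by a common factor, and $\Sigma$ by its square, we have $\mathrm{dist}(\mu,\Lambda)^2=n$. For a discrete set $X$, let $\rho(X)=\sum_{v\in X}e^{-\pi\|v\|^2}$. The Poisson summation formula states that, for $s>0$,

$$\sum_{v\in\Lambda-\mu}e^{-\pi\|v\|^2/s^2}=\frac{s^n}{\det\Lambda}\sum_{w\in\Lambda^*}e^{-\pi s^2\|w\|^2}\cos(2\pi w\cdot\mu). \tag{4}$$

In particular, for any lattice and any shift, the left side is at most $s^n\rho(\Lambda)$ when $s\ge1$.

Draw $w\in\Lambda^*$ with probability proportional to $e^{-\pi\|w\|^2}$. Every $v\in\Lambda-\mu$ satisfies $e^{-\pi\|v\|^2}\le e^{-3\pi n/4}e^{-\pi\|v\|^2/4}$. Using (4) with $s=1$ and then with $s=2$, we get

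$$\mathbb E\cos(2\pi w\cdot\mu)=\frac{\rho(\Lambda-\mu)}{\rho(\Lambda)}\le(2e^{-3\pi/4})^n\le\frac12.$$

For every $u\in\mathbb R^n$, completing the square gives

$$\mathbb E\,e^{2\pi w\cdot u}=e^{\pi\|u\|^2}\frac{\rho(\Lambda^*-u)}{\rho(\Lambda^*)}\le e^{\pi\|u\|^2}.$$

Since $\mathbb Ew=0$, comparing second-order terms at $u=0$ yields $\mathbb E\,ww^\top\preceq I/(2\pi)$.

Finally, for $\theta\in[0,1]$ we have $\sin\pi\theta\le4\theta(1-\theta)$, and hence $1-\cos2\pi\theta\le8\theta(1-\theta)$. Combining these facts,

$$\frac{\mathrm{tr}\,\Sigma}{2\pi}\ge\mathbb E\,w^\top\Sigma w\ge\frac{1-\mathbb E\cos(2\pi w\cdot\mu)}8\ge\frac1{16}.$$

So, $\mathrm{tr}\,\Sigma\ge\pi/8>1/3$. □

**The reduction.** We can now prove the main result.

**Theorem 3.** *Let $\sigma$ be ReLU, Sigmoid or Tanh. There is a deterministic polynomial-time algorithm that maps an instance $(B,t,d)$ of Definition 3 to a network with one hidden layer of $\sigma$-nodes, such that:*

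1. *if $\mathrm{dist}(t,\Lambda)\le d$, the network is unsafe;*
2. *if $\mathrm{dist}(t,\Lambda)>4\sqrt n\,d$, the network has a merging certificate of size polynomial in the length of the instance. For ReLU, each tree of the certificate has at most one split.*

*Proof.* Choose $k\ge0$ of polynomial magnitude with $2^k>\|B^{-1}\|(\|t\|+d)$. Any $z$ with $\|Bz-t\|\le d$ then has $\|z\|_\infty<2^k$. Introduce $m=n(k+1)$ variables and put

$$z_i(x)=-2^k+\sum_{j=0}^k2^jx_{i,j},\qquad P(x)=\|Bz(x)-t\|^2-d^2.$$

For a point of the LP without splits, define a vector $\nu$ and a symmetric matrix $\Gamma$ by

$$\nu_i=[z_i],\qquad \Gamma_{ij}=[z_iz_j]-\nu_i\nu_j.$$

All values $\xi$ are $O(1)$, whatever the choice of $\eta$. So, we can fix in advance an integer $A=O(n4^k)$ that bounds $n2^k$, $\|\nu\|_1$ and the operator norm of $\Gamma$. With $\|B\|_F$ denoting the Frobenius norm, put

$$\varepsilon=\frac1{2\|B\|_F^2},\qquad H=\frac{4nA}\varepsilon,\qquad b=\lceil\log_2(4HA)\rceil,\qquad \eta=\min\Big(\frac{\varepsilon}{16m^28^b},\frac1{\|P\|_1}\Big).$$

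The algorithm outputs the network for $P$ and $\eta$. All parameters have polynomial bit length, and $b$ has polynomial magnitude. The first claim follows from Lemma 4(1).

For the second claim, suppose that $\mathrm{dist}(t,\Lambda)>4\sqrt n\,d$. Consider the LP without splits, together with the bounds

$$Q(L)\ge-\varepsilon\quad\text{for all integer forms }L\text{ with coefficients below }2^b\text{ in absolute value}. \tag{5}$$

We show that this system is infeasible. Suppose that it has a solution. For $v\in\mathbb Z^n$, write $\theta_v=\{v\cdot\nu\}$. If $\|v\|_\infty\le H$, the form $L=v\cdot z(x)-\lfloor v\cdot\nu\rfloor$ has coefficients of absolute value at most $3HA<2^b$. By linearity, $Q(L)=v^\top\Gamma v-\theta_v(1-\theta_v)$. So,

$$v^\top\Gamma v\ge\theta_v(1-\theta_v)-\varepsilon\qquad\text{whenever }\|v\|_\infty\le H. \tag{6}$$

Let $u$ be a unit vector and round $Hu$ to a nearest integer vector $v$. Then $\|v\|_\infty\le H$, $\|Hu-v\|\le\sqrt n/2$ and $\|Hu+v\|\le3H$. By (6),

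$$u^\top\Gamma u=\frac{v^\top\Gamma v+(Hu-v)^\top\Gamma(Hu+v)}{H^2}\ge-\frac\varepsilon{H^2}-\frac{3A\sqrt n}{2H}\ge-\varepsilon.$$

Hence $\Gamma'=\Gamma+2\varepsilon I$ satisfies $\Gamma'\succeq\varepsilon I$. Moreover, $v^\top\Gamma'v\ge\theta_v(1-\theta_v)$ for every $v\in\mathbb Z^n$. This is trivial for $v=0$ and follows from (6) for $0<\|v\|_\infty\le H$. For larger $v$, the left side is at least $\varepsilon H^2\ge1/4$.

Put $\mu=B\nu$ and $\Sigma=B\Gamma'B^\top$. A vector $w$ lies in $\Lambda^*$ exactly when $B^\top w$ is integral, so Lemma 6 applies. By linearity and Lemma 4(2),

$$\|\mu-t\|^2+\mathrm{tr}\,\Sigma=[P]+d^2+2\varepsilon\|B\|_F^2\le d^2+2\le3d^2.$$

Lemma 6 and the Cauchy–Schwarz inequality now give

$$\mathrm{dist}(t,\Lambda)\le\|\mu-t\|+\sqrt{3n\,\mathrm{tr}\,\Sigma}\le\sqrt{3(3n+1)}\;d<4\sqrt n\,d,$$

a contradiction.

The infeasible system is finite and has $O(m^2)$ variables. By Helly's theorem, $O(m^2)$ of the bounds (5) already make the LP infeasible. The certificate first derives the bounds of Lemma 4(4). It then derives the selected bounds by Lemma 5, and finally derives $-1\ge0$ without a split. It consists of $O(m^4b)$ bounds, each with polynomial bit length and a tree of polynomial size. □

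The hidden layer depends only on $m$; the lattice enters through the output weights. For the least admissible $k$, their magnitude is polynomial in $n$, $d$, $\|t\|$, $\|B\|$ and $\|B^{-1}\|$.

**Corollary 1.** *Let $\sigma$ be ReLU, Sigmoid or Tanh. Suppose that a sound verifier reports "safe" on every one-hidden-layer $\sigma$-network that has a merging certificate, in time polynomial in the combined size of the network and its smallest certificate. Then $\mathrm{GapCVP}_{4\sqrt n}$ is solvable in polynomial time. The same implication holds with quasi-polynomial time on both sides.*

*Proof.* Run the verifier on the network of Theorem 3 for the time allowed by the size bound in its second claim. Answer that $t$ is far from $\Lambda$ exactly when the verifier reports "safe". □

The verifier is not required to produce a certificate or to split nodes. The argument also applies to randomised, quantum and non-uniform verifiers, with the corresponding assumption on $\mathrm{GapCVP}$.

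For ReLU networks, both counter-examples and merging certificates can be checked in polynomial time. So, the lattice problem in Theorem 3 cannot be replaced by an NP-hard problem unless NP = coNP.

We end with a consequence for integer programming. A *lift-and-project refutation* of a system of linear inequalities over 0/1 variables is a sequence of inequalities ending in $-1\ge0$. For each inequality there must be a variable such that, whether it is set to $0$ or to $1$, the inequality follows from the linear relaxation and the earlier inequalities [5].

**Corollary 2.** *Unless $\mathrm{GapCVP}_{4\sqrt n}$ is solvable in polynomial time, no algorithm distinguishes feasible 0/1 systems from those with a lift-and-project refutation of size at most $s$ in time polynomial in $s$ and the input length. The same holds for every proof system that polynomially simulates lift-and-project, including that of Lovász and Schrijver [18].*

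*Proof.* Treat $\xi_i$ and $\xi_{ij}$ as 0/1 variables. Impose $[P]\le0$ and $[\alpha\beta]\ge0$ for all literals $\alpha,\beta$ of distinct variables. This system is feasible if $\mathrm{dist}(t,\Lambda)\le d$. Lemma 5 holds with $\eta=0$ when we branch on $\xi_i$. So, the proof of Theorem 3 gives a refutation of polynomial size whenever $\mathrm{dist}(t,\Lambda)>4\sqrt n\,d$. □

## 6 CONCLUSIONS

Adaptive refinement aims to find the few splits that prove a network safe. We have shown that how well this can be done depends on the treatment of bounds. With ESIP on ReLU networks, no polynomial-time rule can guarantee much more than exhaustive search unless NP = RP. With a monotone test, the best tree can be matched using quasi-polynomially many tests. With merged linear bounds, no sound verifier can match the best proof polynomially unless approximate closest vectors can be decided in polynomial time.

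These are worst-case results, and they do not predict behaviour on trained networks. Theorem 1 is proved for ReLU only and relies on the slope rule of ESIP; the hull test verifies its networks without a split. Theorem 3 allows arbitrary linear bounds to be merged. We leave open whether an equally strong lower bound holds for proofs that retain only node intervals or conflict clauses.

## REFERENCES

[1] D. Aharonov and O. Regev, 'Lattice problems in NP ∩ coNP', *Journal of the ACM*, **52**(5), (2005).

[2] N. Arteche, G. Carenini, and M. Gray, 'Quantum automating TC⁰-Frege is LWE-hard', in *Proceedings of CCC*, (2024).

[3] A. Atserias and M. L. Bonet, 'On the automatizability of resolution and related propositional proof systems', *Information and Computation*, **189**(2), (2004).

[4] A. Atserias and M. Müller, 'Automating resolution is NP-hard', in *Proceedings of FOCS*, (2019).

[5] E. Balas, S. Ceria, and G. Cornuéjols, 'A lift-and-project cutting plane algorithm for mixed 0–1 programs', *Mathematical Programming*, **58**, (1993).

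[6] W. Banaszczyk, 'New bounds in some transference theorems in the geometry of numbers', *Mathematische Annalen*, **296**, (1993).

[7] P. Beame and T. Pitassi, 'Simplified and improved resolution lower bounds', in *Proceedings of FOCS*, (1996).

[8] M. L. Bonet, C. Domingo, R. Gavaldà, A. Maciel, and T. Pitassi, 'Non-automatizability of bounded-depth Frege proofs', *Computational Complexity*, **13**, (2004).

[9] M. L. Bonet, T. Pitassi, and R. Raz, 'On interpolation and automatization for Frege systems', *SIAM Journal on Computing*, **29**(6), (2000).

[10] R. Bunel, J. Lu, I. Turkaslan, P. H. S. Torr, P. Kohli, and M. P. Kumar, 'Branch and bound for piecewise linear neural network verification', *Journal of Machine Learning Research*, **21**, (2020).

[11] L. Davis, D. Zhou, H. Zhang, G. Katz, C. Barrett, and H. Wu, 'Lookahead branching for neural network verification', *arXiv:2607.17290*, (2026).

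[12] S. F. de Rezende, 'Automating tree-like resolution in time $n^{o(\log n)}$ is ETH-hard', *ECCC Report TR21-033*, (2021).

[13] A. Ehrenfeucht and D. Haussler, 'Learning decision trees from random examples', *Information and Computation*, **82**(3), (1989).

[14] M. Gläser and M. E. Pfetsch, 'On computing small variable disjunction branch-and-bound trees', *Mathematical Programming*, (2024).

[15] D. Grigoriev, E. A. Hirsch, and D. V. Pasechnik, 'Complexity of semialgebraic proofs', *Moscow Mathematical Journal*, **2**(4), (2002).

[16] P. Henriksen and A. Lomuscio, 'Efficient neural network verification via adaptive refinement and adversarial search', in *Proceedings of ECAI*, (2020).

[17] G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, 'Reluplex: An efficient SMT solver for verifying deep neural networks', in *Proceedings of CAV*, (2017).

[18] L. Lovász and A. Schrijver, 'Cones of matrices and set-functions and 0–1 optimization', *SIAM Journal on Optimization*, **1**(2), (1991).

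[19] J. Lu and M. P. Kumar, 'Neural network branching for neural network verification', in *Proceedings of ICLR*, (2020).

[20] J. Park and S. Boyd, 'Concave quadratic cuts for mixed-integer quadratic problems', *arXiv preprint*, (2015).

[21] P. Parys, 'Parity games: Zielonka's algorithm in quasi-polynomial time', in *Proceedings of MFCS*, (2019).

[22] P. Pudlák, 'On the complexity of the propositional calculus', in *Sets and Proofs*, Cambridge University Press, (1999).

[23] O. Regev, 'On lattices, learning with errors, random linear codes, and cryptography', *Journal of the ACM*, **56**(6), (2009).

[24] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, 'A convex relaxation barrier to tight robustness verification of neural networks', in *Proceedings of NeurIPS*, (2019).

[25] S. Wang, K. Pei, J. Whitehouse, J. Yang, and S. Jana, 'Efficient formal safety analysis of neural networks', in *Proceedings of NeurIPS*, (2018).

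[26] H. Zhang, S. Wang, K. Xu, L. Li, B. Li, S. Jana, C.-J. Hsieh, and J. Z. Kolter, 'General cutting planes for bound-propagation-based neural network verification', in *Proceedings of NeurIPS*, (2022).

[27] D. Zhou, C. Brix, G. A. Hanasusanto, and H. Zhang, 'Scalable neural network verification with branch-and-bound inferred cutting planes', in *Proceedings of NeurIPS*, (2024).
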